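# Using Treewidth to Determine When Sparsely Dependent Errors Can Require Large Common Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Richardson, Meek, Scheines and Glymour (1996) showed that replacing each error correlation by a latent common cause preserves the zero partial correlations entailed by a linear model, but not its set of distributions. We ask whether the distributions can be recovered, at least approximately, by allowing each latent variable more effects. For jointly normal errors whose graph has bounded degree, a bounded number of effects suffices for any fixed accuracy. Without normality the failure can be as large as possible. For every δ > 0 and all large n, we construct n binary errors whose graph has degree bounded in terms of δ. No model whose independent sources each affect o(n) variables can be coupled to agree with a fraction 1/2 + δ of these errors, except with vanishing probability. The number, placement and state spaces of the sources are unrestricted, as are the mechanisms. For graphs of bounded degree we also prove a dichotomy. If the treewidth is o(n), sources with o(n) effects reproduce every error distribution exactly. Otherwise, some error distributions over a fixed finite alphabet cannot even be approximated by such sources.

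---

A double-headed arrow in the graph of a structural equation model (SEM) has two readings. On the first, it permits two errors to be dependent, and its absence asserts an independence. On the second, it abbreviates a causal connection between the errors. Spirtes et al. (1996) compared these readings using the graph Transform(*G*), in which each double-headed arrow of *G* becomes a latent variable with two children. They proved that the two graphs linearly entail the same zero partial correlations. They also gave three correlated errors that no linear parameterization of Transform(*G*) reproduces. Their example is repaired by one latent variable with three children. This suggests that the readings differ only locally: if each error is adjacent to few others, then causes with few effects should account for the errors, at least approximately. We show that this is false, and determine the graphs of bounded degree on which it fails at the scale of the whole system. Standard terminology and the published results used in the proofs are collected in the Appendix.

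Several gaps between the two readings are known. For normal errors, linear latent variables attached to cliques reproduce every distribution exactly when the graph is chordal (Drton and Yu 2010; see also Fox, Käufl and Drton 2015). For other errors, Bell inequalities create a gap even on a path (Fritz 2012; Evans 2016). There are one-dependent processes on the integers that are not functions of any bounded window of an i.i.d. sequence (Burton, Goulet and Meester 1993; Holroyd and Liggett 2016). Quantum constructions give distributions on grids and cycles that local classical mechanisms cannot simulate (Bravyi, Gosset and König 2018; Le Gall, Nishimura and Rosmanis 2019). All of these gaps close if a small fixed fraction of the variables may be wrong and each cause may have a large but bounded number of effects, because paths, cycles and grids can be cut into bounded pieces. In a related direction, Spinka (2020) showed that invariant finitely dependent processes on amenable transitive graphs are finitary factors of i.i.d. variables.

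Our main result, Theorem 3, gives a gap that does not close. It persists when 49% of the variables may be wrong, and when there may be any number of causes, each affecting a small constant fraction of the whole system. Theorems 4 and 5 show that, for bounded degree and fixed finite alphabets, a constant gap against such causes is possible exactly when the treewidth is proportional to the number of variables.

The proofs have two ingredients. One is a new entropy inequality for latent variable models (Theorem 2), which contains a common ancestor inequality of Steudel and Ay (2015) as a special case. The other is a way of hiding an arbitrary global signal in sparsely dependent errors. It adapts the coset coding of Ozarow and Wyner (1984), which was used with sparse matrices by Thangaraj et al. (2007). The idea that codes are hard to sample appears, for bounded-depth circuits, in Lovett and Viola (2012).

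Let V be a set of n vertices, and let *B* be the undirected graph on V formed by the double-headed arrows. Two sets of vertices are **separated** if they are disjoint and no edge of *B* joins them. A random vector $\varepsilon=(\varepsilon_v)_{v\in V}$ is ***B*-dependent** if $\varepsilon_A$ and $\varepsilon_{A'}$ are independent whenever A and A′ are separated. For jointly normal errors, this says that the covariances of non-adjacent errors are zero. In general it says that the errors obey d-separation in Transform(*B*) (see the Appendix). All errors take values in a finite alphabet or in the real numbers.

A random vector $\xi=(\xi_v)_{v\in V}$ has **order k**, where k ≥ 1, if its distribution can be generated by equations

$$\xi_v=f_v\big(T_j : v\in S_j\big),$$

where the **sources** $T_1,\dots,T_J$ are independent and each set $S_j\subseteq V$ has at most k members. The number J, the sets $S_j$, the state spaces of the sources and the measurable functions $f_v$ are otherwise arbitrary. In particular, the $S_j$ need bear no relation to *B*.

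This definition covers direct causation among the $\xi_v$ as well as common causes. Any recursive SEM with independent errors, linear or not, takes this form after substitution, with k the largest number of the $\xi_v$ descended from one variable. So does any non-recursive SEM with independent errors in which each variable is a function of the errors of its ancestors, as in the linear case.

We write dist(x, y) for the number of vertices at which x and y differ. For random vectors over a finite alphabet, $\bar d(\varepsilon,\xi)$ is the minimum of $E\,\mathrm{dist}(\varepsilon,\xi)/n$ over all couplings.

We begin with the normal case, for comparison. The argument is a standard polynomial approximation (compare Backhausz and Virág 2017).

**Theorem 1:** Let *B* have maximum degree at most Δ, and let ε be *B*-dependent and jointly normal, with zero means and unit variances. For every integer r ≥ 1 there is a linear model ξ of order $(\Delta+1)^r$, and a coupling, such that for every v,

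$$E(\varepsilon_v-\xi_v)^2\le \frac{\Delta+1}{\pi^2r^2}.$$

**Proof.** The covariance matrix Ω has absolute row sums at most Δ + 1, so its eigenvalues lie in [0, Δ + 1]. For |u| ≤ 1,

$$|u|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\cos(2j\arccos u).$$

The terms with j ≤ r form a polynomial of degree r in $u^2$. The remaining terms total at most $2/(\pi(2r+1))$ in absolute value. Substituting $u^2=x/(\Delta+1)$ gives a polynomial p of degree r with $|p(x)-\sqrt x|\le\sqrt{\Delta+1}/(\pi r)$ on [0, Δ + 1].

Let $T=(T_v)$ be independent standard normal variables, and set $\varepsilon=\Omega^{1/2}T$ and $\xi=p(\Omega)T$. The source $T_v$ affects only vertices within distance r of v, and there are at most $(\Delta+1)^r$ of these. Finally, $E(\varepsilon_v-\xi_v)^2$ is at most the squared operator norm of $\Omega^{1/2}-p(\Omega)$. ∴

The order in Theorem 1 does not depend on n. To show that nothing similar holds in general, we need a constraint obeyed by every vector of order k, however many sources it has. The next theorem says that a statistic which no single source is likely to be able to change carries only a small share of the entropy.

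**Theorem 2:** Let ξ take values in a finite alphabet and be generated by independent sources with sets $S_1,\dots,S_J$. Let τ be a random variable independent of the sources, and let W = w(ξ, τ) take finitely many values. Suppose that for every j, and every assignment z to the vertices outside $S_j$,

$$P\big(w(\cdot,\tau)\text{ is not constant on the vectors that extend }z\big)\le\eta .$$

Then $H(W\mid\tau)\le\eta\,H(\xi)$.

**Proof.** Write $T_{<j}=(T_1,\dots,T_{j-1})$, and let $R_j$ be the restriction of ξ to $V\setminus S_j$. Since $R_j$ is a function of the sources other than $T_j$, the source $T_j$ is independent of $(T_{<j},R_j,\tau)$. Hence

$$I(T_j;W\mid T_{<j},\tau)\le I(T_j;W,R_j\mid T_{<j},\tau)=I(T_j;W\mid T_{<j},R_j,\tau).\tag{1}$$

Condition on $R_j=z$ and τ = t. If w(·, t) is constant on the extensions of z, then W is determined, and the conditional information on the right of (1) is zero. Otherwise it is at most $I(T_j;\xi\mid T_{<j},R_j=z)$, because W is now a function of ξ and τ is independent of the sources. For each z, the second case has probability at most η. Averaging over t and z gives

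$$I(T_j;W\mid T_{<j},R_j,\tau)\le\eta\,I(T_j;\xi\mid T_{<j},R_j)=\eta\,I(T_j;\xi\mid T_{<j}).\tag{2}$$

The equality holds because $R_j$ is a function of ξ and $I(T_j;R_j\mid T_{<j})=0$.

Combine (1) and (2) and sum over j. By the chain rule,

$$I(T_1,\dots,T_J;W\mid\tau)\le\eta\, I(T_1,\dots,T_J;\xi).$$

The sources determine ξ, and together with τ they determine W. So the left side is H(W | τ) and the right side is ηH(ξ). ∴

For example, let τ be a uniformly chosen vertex and let $W=\xi_\tau$. If ξ has order k we may take η = k/n, and we obtain $\sum_v H(\xi_v)\le kH(\xi)$, which is Steudel and Ay's inequality for single variables. That inequality cannot detect large causes in our setting. A graph of degree at most Δ can be partitioned into Δ + 1 sets containing no edges, so every *B*-dependent vector satisfies it with k = Δ + 1. We will instead take W to be the output of a decoder with a random radius.

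**Lemma 1:** Let the alphabet have q symbols, and let 0 ≤ a < b. Let $K_1,\dots,K_M$, with M ≥ 2, be non-empty sets of vectors such that every vector is within distance bn of at most L of them. Suppose that Y is uniform on {1, …, M} and that $\varepsilon\in K_Y$ always. If ξ has order k, then under every coupling,

$$P\big(\mathrm{dist}(\varepsilon,\xi)\le an\big)\le\frac{1}{\log M}\left(\frac{2Lk\log q}{b-a}+\log 2L\right).$$

**Proof.** Put g = (b − a)n/2. Each vector belongs to at most L of the sets, so $M\le Lq^n$. If k > g, the bound therefore exceeds one. Assume that k ≤ g.

Let τ be uniform on the interval [an, an + g] and independent of everything else. Define

$$w(x,\tau)=\{i:\mathrm{dist}(x,K_i)\le\tau\},\qquad W=w(\xi,\tau).$$

Fix a set S of at most k vertices and an assignment z outside S. Let $m_i$ be the least distance to $K_i$ from an extension of z. Every extension has distance between $m_i$ and $m_i+k$ from $K_i$. So the membership of i in w(x, τ) can vary among the extensions only if $m_i\le\tau<m_i+k$. This event has probability at most k/g. It is possible only if $m_i\le an+g$, in which case every extension of z is within distance $an+g+k\le bn$ of $K_i$. At most L indices have this property. Hence Theorem 2 applies with η = Lk/g, and

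$$H(W\mid\tau)\le\frac{Lk}{g}\,n\log q=\frac{2Lk\log q}{b-a}.\tag{3}$$

Extend the given coupling by drawing Y from its conditional distribution given ε. Let p be the probability that dist(ε, ξ) ≤ an. On this event Y belongs to W, which has at most L members. Conditioning on whether the event occurs gives

$$H(Y\mid W,\tau)\le1+p\log L+(1-p)\log M.$$

Since H(Y | τ) = log M,

$$H(W\mid\tau)\ge I(Y;W\mid\tau)\ge p\log M-\log 2L.\tag{4}$$

The lemma follows from (3) and (4). ∴

We now need *B*-dependent errors that satisfy the hypothesis of Lemma 1. Let the alphabet be $\mathbb F_2^m$, so that each vertex carries m bits. A **mask** for *B* is a linear subspace $\mathcal C$ of $(\mathbb F_2^m)^V$ with two properties:

(i) $\mathcal C$ is spanned by vectors each of which is supported on a clique of *B*.

(ii) If A and A′ are separated, then the projection of $\mathcal C$ onto the bits of at least one of the two sets is surjective.

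The projection onto A is surjective if and only if no non-zero vector of $\mathcal C^\perp$ is supported in A.

**Lemma 2:** If U is uniform on a mask for *B*, and R is any random vector independent of U, then U + R is *B*-dependent.

**Proof.** Generate U as a combination of the spanning vectors in (i), with independent fair bits as coefficients. Let A and A′ be separated. No clique meets both sets, so $U_A$ is independent of $(U_{A'},R)$. By (ii) we may suppose that $U_A$ is uniform. Then $U_A+R_A$ is uniform conditional on $(U_{A'},R)$, and so it is independent of $U_{A'}+R_{A'}$. ∴

Lemma 2 places no restriction on the dependence among the components of R. If the mask is small enough, much of that dependence survives in U + R.

**Lemma 3:** Fix m ≥ 1, β > 0 and 0 ≤ a < b. There are constants C, c > 0 such that the following holds for all large n. Suppose that $\mathcal C$ is a mask for *B*, and that at most a fraction $2^{-\beta n}$ of all vectors are within distance bn of $\mathcal C$. Let $\mathcal F$ be any family of at most $\exp(2^{cn})$ distributions on $(\mathbb F_2^m)^V$. Then there is a *B*-dependent vector ε = U + R, as in Lemma 2, such that under every coupling,

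$$P\big(\mathrm{dist}(\varepsilon,\xi)\le an\big)\le
\begin{cases}Ck/n&\text{if }\xi\text{ has order }k,\\ 2^{-cn}&\text{if the distribution of }\xi\text{ is in }\mathcal F.\end{cases}$$

**Proof.** Set $M=\lfloor2^{\beta n/2}\rfloor$, $L=\lceil2m/\beta\rceil$ and c = β/10. Choose vectors $y_1,\dots,y_M$ independently and uniformly. Let $K_i=y_i+\mathcal C$, and let $K_i^+$ be the set of vectors within distance bn of $K_i$.

For a fixed x, the events $x\in K_i^+$ are independent, and each has probability at most $2^{-\beta n}$. So the probability that some x lies in more than L of the sets $K_i^+$ is at most

$$2^{mn}\,(M2^{-\beta n})^{L+1}\le2^{-\beta n/2}.$$

For ν in $\mathcal F$, put $D_\nu=\sum_i\min\{1/M,\ \nu(K_i^+)\}$. The terms are independent and lie in [0, 1/M], and $E D_\nu\le M2^{-\beta n}\le2^{-\beta n/2}$. By Hoeffding's inequality,

$$P\big(D_\nu>2^{-\beta n/2}+M^{-1/4}\big)\le\exp(-2\sqrt M).$$

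For large n we have $|\mathcal F|\le\exp(\sqrt M)$ and $2^{-\beta n/2}+M^{-1/4}\le2^{-cn}$. We can therefore fix the $y_i$ so that every vector lies in at most L of the $K_i^+$, and $D_\nu\le2^{-cn}$ for every ν in $\mathcal F$.

Let Y be uniform on {1, …, M} and independent of U, and put $\varepsilon=U+y_Y$. This vector is *B*-dependent by Lemma 2. Since log M ≥ βn/4 for large n, Lemma 1 gives the first bound.

For the second bound, extend the coupling to include Y. If dist(ε, ξ) ≤ an, then $\xi\in K_Y^+$. If ξ has distribution ν, this event has probability $\sum_iP(Y=i,\ \xi\in K_i^+)\le D_\nu$. ∴

**Theorem 3:** For every δ in (0, 1/2) there are constants Δ, C, c > 0 such that, for every large n, there is a graph *B* on n vertices, of maximum degree at most Δ, with the following property. Given any family $\mathcal F$ of at most $\exp(2^{cn})$ distributions on $\{0,1\}^V$, there is a *B*-dependent binary vector ε such that:

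(a) Any set of at most cn of the errors consists of independent fair bits.

(b) For every k, every binary ξ of order k and every coupling,

$$P\big(\varepsilon\text{ and }\xi\text{ agree at }(\tfrac12+\delta)n\text{ or more vertices}\big)\le Ck/n.$$

In particular, $\bar d(\varepsilon,\xi)\ge(\tfrac12-\delta)(1-Ck/n)$.

(c) If the distribution of ξ is in $\mathcal F$, the probability in (b) is at most $2^{-cn}$, whatever the order of ξ.

**Proof.** We first construct a small subspace $\mathcal C$, and then a graph for which it is a mask.

Fix an integer $D\ge24/\delta^2$, and let n′ be the largest multiple of D not exceeding n. Take a Gallager matrix with n′ columns, three ones in each column and D ones in each row (Fact 1 of the Appendix). Let $\mathcal C\subseteq\mathbb F_2^n$ be spanned by its rows and by the unit vectors at the other n − n′ coordinates. For large n,

$$\dim\mathcal C\le3n/D+D\le\delta^2n/4.$$

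By Fact 1 there is a λ > 0, depending only on D, such that every non-zero vector of $\mathcal C^\perp$ has more than λn ones. So $\mathcal C$ projects surjectively onto every set of at most λn coordinates.

Join two vertices whenever some row of the matrix has ones at both. This gives a graph of degree at most 3(D − 1). Add the edges of a graph of bounded degree in which any two disjoint sets of more than λn vertices are joined by an edge (Fact 2). Call the result *B*. Its degree is bounded in terms of δ. Each spanning vector of $\mathcal C$ is supported on a clique, and of any two separated sets, one has at most λn vertices. So $\mathcal C$ is a mask for *B*.

Put a = 1/2 − δ and b = 1/2 − δ/2. By Hoeffding's inequality, the fraction of vectors within distance bn of a given vector is at most $e^{-\delta^2n/2}$. The fraction within distance bn of $\mathcal C$ is therefore at most $2^{-\delta^2n/4}$. Lemma 3, with m = 1 and $\beta=\delta^2/4$, gives (b) and (c).

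Decrease c if necessary so that c ≤ λ. If |A| ≤ cn then $U_A$ is uniform, and hence so is $\varepsilon_A$. This gives (a). ∴

The constant 1/2 cannot be improved, because by (a) the constant vector ξ = 0 has $\bar d(\varepsilon,\xi)=1/2$. Thus no model of order o(n) does appreciably better than a fixed guess. Every vector has order n, so the lower bound on the order is also best possible up to a constant factor.

Part (c) applies to explanations outside our definition of order. Fix any language in which a binary string describes at most one distribution, and let $\mathcal F$ consist of the distributions with descriptions shorter than $2^{cn}$ bits. The language may allow selection bias, arbitrary feedback or quantum sources. No model with such a description approximates ε. Part (b), in contrast, places no limit on the complexity of the model.

The errors in Theorem 3 satisfy many independencies that *B* does not entail. The failure does not depend on this.

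**Corollary 1:** Part (b) of Theorem 3 holds, with C + 1 in place of C, for some *B*-dependent binary vector whose distribution is strictly positive and faithful to Transform(*B*).

**Proof.** It suffices to find such a distribution within total variation distance 1/n of the distribution of ε. Flipping each error independently with probability $1/(2n^2)$ gives a strictly positive *B*-dependent distribution within distance 1/(2n).

For a binary distribution, put $\mu_A=E\prod_{v\in A}(-1)^{\varepsilon_v}$. The distribution is *B*-dependent if and only if every $\mu_A$ is the product of the values of μ on the connected components of A. So the strictly positive *B*-dependent distributions are parameterized polynomially by an open set of values of the $\mu_A$ with A non-empty and connected (compare Drton and Richardson 2008). Each conditional independence is a system of polynomial equations in these parameters.

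Suppose that u and v are d-connected given **Z**. Then *B* has a path from u to v whose interior lies in **Z**. The uniform distribution on vectors with even sum along this path is *B*-dependent, since it is generated by one fair bit for each edge of the path and one for each vertex off it. In this distribution $\varepsilon_u$ and $\varepsilon_v$ are dependent given $\varepsilon_{\mathbf Z}$. So one of the corresponding polynomials is not identically zero.

It follows that the unfaithful parameter values have measure zero, and an arbitrarily small perturbation avoids them. ∴

The next corollary uses the same measure of accuracy as Theorem 1, and applies to the measured variables of a linear SEM, recursive or not.

**Corollary 2:** There are constants Δ and c′ > 0 such that, for every large n, there is a graph *B* on n vertices of maximum degree at most Δ, and a *B*-dependent vector $\varepsilon^*$, with the following properties.

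(a) Any set of at most c′n of the errors consists of independent standard normal variables.

(b) Let $X=\Lambda X+\varepsilon^*$, where I − Λ is invertible with operator norm at most κ, and each variable has at most Γ children. If ξ has order at most c′n/(Γ + 1), then under every coupling,

$$\frac1n\sum_vE(X_v-\xi_v)^2\ge\frac1{40\kappa^2}.$$

**Proof.** Apply Theorem 3 with δ = 0.01, and let c′ = min{c, 0.01/C}. Put $\varepsilon^*_v=(-1)^{\varepsilon_v}|N_v|$, where the $N_v$ are standard normal and independent of each other and of ε. This vector is *B*-dependent and satisfies (a).

The vector ξ′ = (I − Λ)ξ has order at most c′n, and so does the binary vector that records which of its components are negative. By Theorem 3, the probability that this binary vector differs from ε at v, averaged over v, is at least 0.49 × 0.99 > 0.48. Wherever they differ, $|\varepsilon^*_v-\xi'_v|\ge|N_v|$. Since $P(|N_v|<0.4)<0.32$,

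$$\frac1n\sum_vE(\varepsilon^*_v-\xi'_v)^2\ge(0.48-0.32)(0.4)^2>\frac1{40}.$$

Part (b) follows because $\varepsilon^*-\xi'=(I-\Lambda)(X-\xi)$. ∴

The graph in Theorem 3 was chosen to fit the mask. We now show that, with a larger but fixed alphabet, every graph of bounded degree and linear treewidth has a suitable mask. The first step is a known relation between treewidth and expansion (Böttcher et al. 2010), whose short proof we include.

**Lemma 4:** If *B* has treewidth at least αn, where α > 0, then it has an induced subgraph *B*′ on h > αn/3 vertices in which every set A of at most h/2 vertices has at least α|A|/3 neighbors outside A.

**Proof.** Suppose not. We show by induction on |Q| that the subgraph induced by any set Q has treewidth at most αn/3 + α|Q|/3. This is clear if |Q| ≤ αn/3.

Otherwise Q contains a non-empty set A, with |A| ≤ |Q|/2, whose set N of neighbors in Q \ A has fewer than α|A|/3 members. Join tree decompositions of A and of Q \ (A ∪ N), and add N to every bag. Both sets have at most |Q| − |A| members, so by induction the resulting width is at most

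$$\frac{\alpha n}3+\frac{\alpha(|Q|-|A|)}3+\frac{\alpha|A|}3=\frac{\alpha n}3+\frac{\alpha|Q|}3.$$

Taking Q = V gives treewidth at most 2αn/3, contrary to the hypothesis. ∴

**Theorem 4:** For every Δ and α > 0 there are a finite alphabet and constants a, C > 0 such that the following holds for all large n. Every graph *B* on n vertices with maximum degree at most Δ and treewidth at least αn has a *B*-dependent vector ε over that alphabet such that, for every k, every ξ of order k and every coupling,

$$P\big(\mathrm{dist}(\varepsilon,\xi)\le an\big)\le Ck/n.$$

In particular, $\bar d(\varepsilon,\xi)\ge a(1-Ck/n)$.

**Proof.** We construct a mask whose codimension is proportional to n, and then apply Lemma 3.

Take *B*′ and h from Lemma 4. Put $s=\lceil6/\alpha\rceil$, choose an integer ℓ with $2^\ell\ge4\Delta^2(s\Delta+1)$, and put m = ℓ(sΔ + 1). The alphabet is $\mathbb F_2^m$. At each vertex v of *B*′, designate ℓ(s·deg(v) + 1) of the m bits as **active**, where degrees are taken in *B*′. All other bits, including those at vertices outside *B*′, are inactive.

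For each edge of *B*′, draw 2sℓ vectors independently and uniformly from those supported on the active bits of its two endpoints. Call these the **edge vectors**. The number of active bits exceeds the number of edge vectors by exactly ℓh.

Call a non-empty set A **bad** if it is connected in *B*′, has at most h/2 vertices, and is the support of a vector that is zero on the inactive bits and orthogonal to every edge vector. We bound the probability that a given connected set A of at most h/2 vertices is bad. Let vol(A) be the sum of its degrees, and let ∂(A) be the number of edges of *B*′ that leave it. By Lemma 4, s∂(A) ≥ 2|A|.

There are at most $2^{s\ell\,\mathrm{vol}(A)+\ell|A|}$ candidate vectors with support A. Exactly (vol(A) + ∂(A))/2 edges meet A. The inner products of a fixed candidate with the vectors drawn for these edges are independent fair bits. Hence

$$P(A\text{ is bad})\le2^{s\ell\,\mathrm{vol}(A)+\ell|A|}\cdot2^{-s\ell(\mathrm{vol}(A)+\partial(A))}\le2^{-\ell|A|}.$$

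A connected set of i vertices that contains v is traced out by a walk of length 2(i − 1) from v, so there are at most $\Delta^{2i}$ such sets. The probability that v lies in a bad set is therefore at most

$$\sum_{i\ge1}(\Delta^22^{-\ell})^i\le\frac1{2(s\Delta+1)}.$$

Fix the edge vectors so that at most h/(2(sΔ + 1)) vertices lie in bad sets. These vertices carry at most ℓh/2 bits.

Let $\mathcal C$ be spanned by the edge vectors, the unit vectors of all inactive bits, and the unit vectors of all bits at vertices in bad sets. Its codimension is at least ℓh − ℓh/2 ≥ αn/6. Each spanning vector is supported on an edge or a single vertex, so $\mathcal C$ has property (i) of a mask.

For property (ii), let x be a non-zero vector of $\mathcal C^\perp$. It is zero on the inactive bits, so its support lies in *B*′. Suppose that the support has at most h/2 vertices, and let A be one of its connected components. An edge that meets A meets no other component, so the restriction of x to A is orthogonal to every edge vector. Thus A is bad. But then x is orthogonal to all the unit vectors on A, which is impossible because A is part of its support.

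So every non-zero vector of $\mathcal C^\perp$ is non-zero at more than h/2 vertices of *B*′. Of any two disjoint sets, one contains at most h/2 vertices of *B*′, and $\mathcal C$ projects surjectively onto that one. Hence $\mathcal C$ is a mask.

Choose b in (0, 1/2) with $H_2(b)+mb\le\alpha/12$, where $H_2$ is the binary entropy function. A ball of radius bn contains at most $2^{(H_2(b)+mb)n}$ vectors. So at most a fraction $2^{-\alpha n/12}$ of all vectors are within distance bn of $\mathcal C$. Apply Lemma 3 with β = α/12, a = b/2 and $\mathcal F$ empty. ∴

The converse follows by cutting the graph into pieces.

**Lemma 5:** Let *B* have treewidth at most t, and let ε be *B*-dependent. For every integer k ≥ 1, ε has order at most k + (t + 1)n/k. Moreover, some vector of order k agrees with ε outside a fixed set of at most (t + 1)n/k vertices.

**Proof.** We find a set Q of at most (t + 1)n/k vertices whose removal leaves pairwise separated groups of at most k vertices each.

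Root a tree decomposition of width at most t. While more than k vertices remain, choose a lowest node such that the bags at and below it contain more than k remaining vertices. Move the remaining vertices of its bag into Q. The other remaining vertices below it form one group for each child of the node, and we set these groups aside. Each group has at most k vertices, and it has no remaining neighbor outside itself and the bag. Each step removes more than k vertices and adds at most t + 1 to Q. The vertices left at the end form a final group.

Each group is separated from the union of the others, so the restrictions of ε to the groups are mutually independent. Use these restrictions as sources. Assigning constants to the vertices in Q gives the second claim.

For the first claim, let each of these sources also affect Q. Add one more source, affecting only Q, and use it to draw $\varepsilon_Q$ from its conditional distribution given the other errors. ∴

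**Theorem 5:** Let $B_1,B_2,\dots$ be graphs of uniformly bounded degree, where $B_i$ has $n_i$ vertices and $n_i\to\infty$. The following are equivalent.

(a) The treewidth of $B_i$ is $o(n_i)$.

(b) There are numbers $k_i=o(n_i)$ such that every $B_i$-dependent vector has order $k_i$.

(c) For every finite alphabet, and every choice of $B_i$-dependent vectors $\varepsilon^{(i)}$ over that alphabet, there are vectors $\xi^{(i)}$ of order $o(n_i)$ with $\bar d(\varepsilon^{(i)},\xi^{(i)})\to0$.

**Proof.** Suppose (a) holds, and let $t_i$ be the treewidth. Lemma 5 with $k=\lceil\sqrt{(t_i+1)n_i}\,\rceil$ gives order at most $2\sqrt{(t_i+1)n_i}+1$, which is $o(n_i)$. So (a) implies (b), and (b) clearly implies (c).

If (a) fails, there is an α > 0 such that infinitely many $B_i$ have treewidth at least $\alpha n_i$. For these graphs, Theorem 4 supplies errors over a single finite alphabet whose distance from any sequence of vectors of order $o(n_i)$ is eventually at least a/2. So (c) fails. ∴

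The construction also bears on concentration of measure. Take the mask in Theorem 3 and a vector y at distance more than (1/2 − δ)n from it. Let R be 0 or y with equal probability. Then U + R is *B*-dependent, and its distance to $\mathcal C$ is either zero or more than (1/2 − δ)n, each with probability 1/2. Yet changing one coordinate changes this distance by at most one. So Janson's (2004) concentration inequality for sums over a dependency graph of bounded degree does not extend to all functions with bounded differences. Paulin (2012) gave a counterexample under a weaker definition of local dependence, which constrains single variables rather than sets.

Two questions remain open. The alphabet in Theorem 4 depends on Δ and α, and we do not know whether two symbols always suffice. Also, Theorem 5 concerns causes with o(n) effects. It does not characterize the graphs on which a bounded number of effects suffices for each fixed alphabet and accuracy.

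## Appendix

A **clique** is a set of pairwise adjacent vertices, and a single vertex counts as a clique. A **tree decomposition** of a graph is a tree whose nodes carry sets of vertices, called **bags**. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The **width** is the size of the largest bag minus one, and the **treewidth** of the graph is the least width of a tree decomposition.

The **support** of a vector in $(\mathbb F_2^m)^V$ is the set of vertices at which it is non-zero. The subspace $\mathcal C^\perp$ consists of the vectors whose inner product modulo 2 with every vector of $\mathcal C$ is zero.

A **coupling** of two random vectors is a joint distribution that has their distributions as marginals. H denotes entropy, I denotes mutual information, and log is to base two. Each mutual information in this paper has an argument with finitely many values. It is therefore a difference of finite conditional entropies, whatever the state spaces of the sources.

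**Transform(*B*)** is the directed graph that has, for each edge of *B*, one latent parent of the two endpoints. Every interior vertex of a path that belongs to V is a collider, and has no descendant other than itself. So u and v are **d-connected** given $\mathbf Z\subseteq V\setminus\{u,v\}$ exactly when *B* has a path from u to v with its interior in **Z**. Disjoint sets A and A′ are **d-separated** given **Z** if no member of one is d-connected to a member of the other.

If A and A′ are d-separated given **Z**, then no connected component of the subgraph induced by A ∪ A′ ∪ **Z** meets both. The restrictions of a *B*-dependent vector to these components are mutually independent, so $\varepsilon_A$ and $\varepsilon_{A'}$ are independent given $\varepsilon_{\mathbf Z}$. Conversely, the case of empty **Z** is the definition of *B*-dependence (see Richardson 2003). A *B*-dependent distribution is **faithful** if it satisfies no other conditional independencies.

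The proof of Theorem 3 uses two published results.

**Fact 1** (Gallager 1963, Chapter 2). For each integer D ≥ 4 there is a $\lambda_0>0$ with the following property. For every sufficiently large multiple n′ of D, there is a binary matrix with 3n′/D rows and n′ columns, with D ones in each row and three in each column, whose null space over $\mathbb F_2$ contains no non-zero vector with at most $\lambda_0n'$ ones.

**Fact 2.** For each λ > 0 there is a D′ such that, for all large n, some graph on n vertices with maximum degree at most D′ has an edge between any two disjoint sets of more than λn vertices. To see this, take an even $D'\ge\max\{4,9/\lambda^2\}$. By Friedman (2008), for all large n there is a D′-regular multigraph whose non-trivial eigenvalues have absolute value at most $3\sqrt{D'}$. By the expander mixing lemma (Hoory, Linial and Wigderson 2006), sets A and A′ with no edge between them satisfy $\sqrt{|A||A'|}\le3n/\sqrt{D'}\le\lambda n$. Loops and repeated edges can then be discarded.
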